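\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{protocol}{Protocol}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\bits{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Syn}{\mathsf{Syn}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Cvan}{C_{\mathrm{van}}}
\newcommand{\Cneg}{C_{\mathrm{neg}}}

\begin{document}

\title{On the Capacity of the Erasure Channel for Independent Oblivious Transfers against Malicious Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oblivious transfer (OT) capacity of a noisy channel measures the length of one string OT, with a single choice bit. Secure computation, however, consumes many bit OTs with independent choices. For the binary erasure channel with erasure probability $p$, both tasks have capacity $\min\{p,1-p\}$ against passive adversaries. Pinto et al.\ and Dowsley and Nascimento showed that malicious adversaries do not lower the capacity for one string.

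We determine when the same holds for independent bit OTs. If the security error only has to tend to zero, then the capacity against malicious adversaries equals the passive capacity if and only if $p\le 1/8$. If the error has to be negligible, then it is strictly smaller than the passive capacity for every $0<p<1$. More precisely, for $p\le1/8$ the least error attainable at rate $p-o(1)$ with $n$ channel uses is $n^{1-w/2}$ up to polylogarithmic factors, where $w=\lfloor\log_2(1/p)\rfloor$. Our protocol runs in polynomial time and a constant number of rounds. The impossibility results hold for any number of rounds and any amount of noiseless communication.
\end{abstract}

\section{Introduction}

In a bit oblivious transfer (OT), Alice holds two bits and Bob learns one of his choice. Alice does not learn which bit he chose, and he learns nothing about the other one. This primitive suffices for all of secure two-party computation~\cite{GMW87,Kilian88}. Cr\'epeau and Kilian~\cite{CK88} showed that a noisy channel yields OT without computational assumptions, and it is natural to ask how many channel uses each transfer costs.

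\paragraph*{OT Capacity}
Nascimento and Winter~\cite{NW08} defined the OT capacity as the best ratio between the length of one string OT and the number of channel uses. For the binary erasure channel (BEC) with erasure probability $p$ and passive adversaries, it equals $\min\{p,1-p\}$~\cite{IMN06,AC13}. The same rate is achievable against malicious adversaries, with negligible error. This follows from results on generalized erasure channels by Pinto et al.~\cite{PDMN11} for $p\ge1/2$ and by Dowsley and Nascimento~\cite{DN14} for $p<1/2$. Bounds for other channels have since been improved~\cite{RP14,SW25,KW26}, again for a single string.

\paragraph*{Independent Transfers}
A string OT gives Bob one choice, however long the strings are. The evaluation of a circuit needs fresh choices at every multiplication gate. The quantity that governs its cost is therefore the number of \emph{independent} bit OTs per channel use, whose optimum we call the \emph{batch OT capacity}. Against passive adversaries the batch OT capacity of the BEC is again $\min\{p,1-p\}$: Bob simply pairs received positions with erased ones.

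A malicious Bob can declare about $\sqrt n$ received positions to be erased without being noticed, and he then learns both bits in some of the pairs. For one long string, privacy amplification removes this leakage at no cost in rate. Transfers with different choice bits cannot be hashed together in this way. A line of work based on secure multi-party computation~\cite{HIKN08,IPS08,IKOPSW11} obtains independent OTs at a constant rate from imperfect OTs and from noisy channels, but does not determine the constant. To our knowledge, the optimal rate against malicious adversaries was not known for any erasure probability $0<p<1$.

\paragraph*{Our contribution}
We determine exactly when malicious adversaries lower the batch OT capacity of the BEC. The answer depends on the erasure probability and on the required error.
\begin{itemize}
\item With vanishing error, the capacity is $p$ for all $p\le 1/8$. Thus asymptotically every erasure yields one OT. For all $1/8<p<1$ the capacity is strictly below $\min\{p,1-p\}$.
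\item For $p\le1/8$, the optimal error at capacity is $n^{1-w/2}$ up to polylogarithmic factors, where $w=\lfloor\log_2(1/p)\rfloor$. Each halving of $p$ gains a factor of $\sqrt n$.
\item With negligible error, the capacity is strictly below $\min\{p,1-p\}$ for all $0<p<1$.
\end{itemize}
In particular, for $p\le1/8$ the two customary security requirements, vanishing error as in~\cite{AC13} and negligible error as in~\cite{DN14}, give different capacities. This contrasts with key agreement, where weak secrecy can be strengthened for free~\cite{MW00}. Where the capacity falls below the passive one, we do not find its exact value.

\paragraph*{Techniques and related work}
In our protocol Bob hides each erasure among $2^w$ positions. One erasure then multiplies a bit of Alice by $w$ bits of Bob, through the identity used in Roy's SoftSpokenOT~\cite{Roy22}. So each erasure can take part in $w$ transfers, and each transfer can be protected by $w$ erasures, at no cost in rate. The erasures are assigned to transfers at random, as in the bucketing technique of Nielsen et al.~\cite{NNOB12}. Beforehand, Bob is bound to his erasure pattern by a linear test of the kind used in homomorphic commitments~\cite{CDDDN16} and in Ligero~\cite{AHIV17}.

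The main converse shows that every protocol of rate close to $p$ has a similar local structure. An entropy argument shows that flipping erased bits changes, on average, at most about $\log_2(1/p)$ of Alice's secrets per flipped bit. Bourgain's junta theorem~\cite{Bourgain02} then gives linearly many disjoint sets of at most $w$ erased bits, each correlated with a secret. A cheating Bob obtains one of these sets with the probability stated above. Inverse polynomial error is also known to be necessary in a different setting, where Bob cannot send any message~\cite{AIK21}. Here interaction is unlimited, and it is the rate that forces the error.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. Bit strings are added modulo 2, $a\wedge c$ is their coordinatewise product, and $\wt$ is the Hamming weight. The restriction of $X$ to a set of positions $\cS$ is $X_{\cS}$. Logarithms are binary, $h$ is the binary entropy function, and closeness of distributions refers to statistical distance. A function is \emph{negligible} if it is $n^{-\omega(1)}$. The erasure probability $p$ is fixed, and implicit constants may depend on it.

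\subsection{Entropy and Fourier Analysis}

We freely use Fano's inequality, Pinsker's inequality and the continuity of conditional entropy. We also use that a random string in $\bits^n$ of expected weight $o(n)$ has entropy $o(n)$. The next lemma is a case of Marton's transportation inequality.

\begin{lemma}[\cite{Marton86}]\label{lem:marton}
Every random variable $X$ on $\bits^m$ can be coupled with a uniform $\widetilde X\in\bits^m$ so that $\Ex\,\wt(X+\widetilde X)\le\sqrt{m(m-H(X))}$.
\end{lemma}

For $f:\bits^m\to\mathbb R$ and $\cS\subseteq[m]$, let $\hat f(\cS)=\Ex_x[f(x)(-1)^{\sum_{i\in\cS}x_i}]$ with $x$ uniform. Then $\|f\|^2:=\Ex_x[f(x)^2]=\sum_{\cS}\hat f(\cS)^2$. We need only the following qualitative form of Bourgain's theorem, which holds with any exponent larger than $1/2$ in place of $2/3$.

\begin{lemma}[\cite{Bourgain02}]\label{lem:bourgain}
For every $\gamma>0$ and every sufficiently large integer $D$ there is an integer $\ell=\ell(\gamma,D)$ with the following property. If $g:\bits^m\to\{-1,1\}$ satisfies $\sum_{|\cS|>D}\hat g(\cS)^2\le D^{-2/3}$, then some set $\mathcal I$ of at most $\ell$ coordinates satisfies $\sum_{\cS\not\subseteq\mathcal I}\hat g(\cS)^2\le\gamma$.
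\end{lemma}

\subsection{Sparse Codes and Encoding of Choices}\label{sec:codes}

\begin{definition}
A binary $K\times N$ matrix $M$ is a \emph{$(w,d)$-matrix}, where $w,d\ge1$, if every column has at most $w$ ones and every nonempty set of rows has a sum of weight at least $d$.
\end{definition}

The rows of such a matrix, together with any $d-1$ unit vectors, are linearly independent. Hence, for every $A\in\bits^K$, any $d-1$ coordinates of a uniformly random solution $a$ of $Ma=A$ are uniformly distributed.

\begin{lemma}\label{lem:code}
For all integers $w\ge1$ and $L>w^2$ there is a $(w,w)$-matrix with $K=(L-w^2)^2$ and $N=L^2$.
\end{lemma}

\begin{proof}
Let $g=\sum_{s=0}^{w-1}x^sy^{s^2}\in\mathbb F_2[x,y]$. The columns are indexed by the monomials with both exponents less than $L$. The rows are the coefficient vectors of $x^iy^jg$ for $0\le i,j<L-w^2$. Each monomial occurs in at most $w$ rows.

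A nonempty sum of rows is $fg$ for some $f\ne0$. For $0\le s<w$, order the exponents $(i,j)$ by $\phi_s(i,j)=2si-j$, breaking ties lexicographically. Among the exponents of $g$, the unique maximizer of $\phi_s$ is $(s,s^2)$. So $fg$ has the leading exponent $P_s=Q_s+(s,s^2)$, where $Q_s$ is the leading exponent of $f$. For $s'\ne s$ we have $\phi_s(P_s)>\phi_s(P_{s'})$. Therefore $fg$ has at least $w$ terms.
\end{proof}

A $(w,d)$-matrix defines an injective linear map $\Enc:\bits^K\to(\bits^w)^N$. The $e$-th symbol of $\Enc(c)$ lists the bits $c_j$ with $M_{je}=1$, padded with zeros. Let $\Dec$ be the transpose map, whose $j$-th output bit adds up the places where $\Enc$ puts $c_j$. For $a\in\bits^N$, let $a\star v$ be the word $v$ with its $e$-th symbol multiplied by $a_e$. Then for all $a$ and $c$,
\begin{equation}\label{eq:dec}
\Dec(a\star\Enc(c))=(Ma)\wedge c .
\end{equation}
Finally, let $\Syn$ be a binary linear map whose kernel is the image of $\Enc$.

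\section{Security Model}\label{sec:model}

The BEC with erasure probability $p$ takes a bit from Alice. With probability $p$, independently of everything that happened before, it gives Bob an erasure symbol. Otherwise it gives him the bit. A protocol uses the channel $n$ times. We denote the channel inputs by $X$, the outputs by $Y$, and the set of erased positions by $\cE$. The parties have finite private randomness. They may exchange any finite number of noiseless messages before, between and after the channel uses, and we denote this transcript by $\Pi$. Aborts are announced on the noiseless channel. The \emph{view} of a party consists of its input, its randomness and everything it sent or received.

In $k$ independent bit OTs, Alice has $S_0,S_1\in\bits^k$ and Bob has $C\in\bits^k$. We write Alice's input as $A=S_0+S_1$ and $B=S_0$, so that Bob should obtain
\[
Z=B+A\wedge C .
\]
We use the standard simulation-based definition with abort. Adversaries and simulators are computationally unbounded.

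\begin{definition}\label{def:sec}
A protocol \emph{realizes $k$ bit OTs with error $\epsilon$} if the following hold.
\begin{itemize}
\item (Correctness) If both parties are honest, then for all inputs Bob outputs $Z$ with probability at least $1-\epsilon$.
\item (Security for Alice) For every strategy of Bob there is a simulator that chooses one vector $C'$, is given $B+A\wedge C'$, and outputs a view. For all $(A,B)$ this view is $\epsilon$-close to Bob's real view.
\item (Security for Bob) For every strategy of Alice there is a simulator that outputs a view and either aborts or chooses a pair $(A',B')$, in which case Bob's output is $B'+A'\wedge C$. For all $C$, the joint distribution of the view and of Bob's output is $\epsilon$-close to the real one.
\end{itemize}
\end{definition}

The \emph{batch OT capacity} $\Cvan(p)$ is the supremum of $\liminf k/n$ over sequences of protocols, one for each $n$, whose error tends to zero. The capacity $\Cneg(p)$ is defined in the same way with negligible error.

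\section{Batch OT Capacity of the BEC}\label{sec:main}

For a single string OT the picture is complete.

\begin{theorem}[\cite{AC13,PDMN11,DN14}]
The string OT capacity of the BEC is $\min\{p,1-p\}$, for both passive and malicious adversaries.
\end{theorem}

A passive Bob who uses the same choice in $k$ bit OTs obtains a string OT. So this theorem and the pairing protocol show that the passive batch OT capacity is also $\min\{p,1-p\}$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $0<p<1$. If $p\le1/8$, then $\Cvan(p)=p$. If $p>1/8$, then $\Cvan(p)<\min\{p,1-p\}$. In both cases $\Cneg(p)<\min\{p,1-p\}$.
\end{theorem}

It follows from two more precise statements.

\begin{theorem}\label{th:low}
Let $0<p\le1/2$ and $w=\lfloor\log(1/p)\rfloor$.
\begin{enumerate}
\item[(a)] There is a polynomial-time, constant-round protocol that realizes $pn-O(n/\log n)$ bit OTs with error at most $n^{1-w/2}(\log n)^{O(1)}$.
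\item[(b)] There is $\eta>0$ such that, for all large $n$, every protocol that realizes at least $(p-\eta)n$ bit OTs has error at least $\eta\min\{1,n^{1-w/2}\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:high}
Let $1/2<p<1$. There is $\eta>0$ such that, for all large $n$, every protocol that realizes at least $(1-p-\eta)n$ bit OTs has error at least $\eta$.
\end{theorem}

Indeed, $\Cvan(p)\le p$ by Lemma~\ref{lem:basic} below, and $n^{1-w/2}\to0$ exactly when $w\ge3$, that is, when $p\le1/8$. Moreover, $\min\{1,n^{1-w/2}\}$ is never negligible. This gives Theorem~\ref{th:main}.

The rest of this section proves Theorem~\ref{th:low}(a). The protocol works for any $0<p<1$, any constants $w,d\ge1$, and any $K\times N$ $(w,d)$-matrix $M$ with $N\le(\log n)^{O(1)}$. We assume that $n$ is large and set
\begin{gather*}
\mu=\min\Big\{p,\frac{1-p}{2^w-1}\Big\},\qquad \kappa=\lceil\log^2n\rceil,\qquad \Delta=\lceil\sqrt n\log n\rceil,\\
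m=\lfloor(\mu n-\Delta)/\kappa^2\rfloor,\qquad t=2^{w+1}\kappa^2\Delta,\qquad q=\lfloor(m-3t-\Delta)/N\rfloor .
\end{gather*}

The parties work with an array of \emph{cells} that has $m$ columns and $\kappa^2$ rows. The rows are divided into $\kappa$ \emph{bands} of $\kappa$ rows each. Fix a basis of the field $\KK=\mathbb F_{2^\kappa}$ over $\mathbb F_2$. If $J$ assigns an element of $\bits^w$ to each cell, then this basis identifies band $\nu$ of $J$ with a word $J^\nu\in(\KK^w)^m$. The weight of such a word is its number of nonzero columns. Let $\mathsf H$ be a $3t\times m$ Vandermonde matrix over $\KK$, so that any $3t$ of its columns are independent. It acts separately on each of the $w$ components of a word.

A party aborts when a check fails or a message is malformed.

\begin{protocol}\label{prot}
\mbox{}
{\rm
\begin{enumerate}
\item (Channel Usage) Alice sends a uniform string $x\in\bits^n$ over the BEC. Bob aborts if $\big||\cE|-pn\big|>\Delta$.

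\item (Grouping) Bob assigns a position $\psi(e,z)\in[n]$ to each cell $e$ and each label $z\in\bits^w$. He chooses $\psi$ uniformly among the injective assignments in which every cell has exactly one erased position. Let $J_e$ be the label of that position, and write $x_{e,z}=x_{\psi(e,z)}$. Bob sends $\psi$, his channel outputs at the unassigned positions, and $\sigma^\nu=\mathsf HJ^\nu$ for every band $\nu$. Alice checks that $\psi$ is injective, that the reported bits are correct, and that at most $pn+\Delta-\kappa^2m$ erasures are reported.

\item (Bucketing) The first $3t+\Delta$ columns are \emph{spare}. From the others, Alice draws and announces $q$ disjoint ordered $N$-tuples of columns, uniformly at random. These are the \emph{buckets}. A \emph{tile} consists of the $N$ cells in one row and one bucket. Bob sends $\lambda_T=\Syn(J_T)$ for every tile $T$. The same binary map is applied to every row, so the values for band $\nu$ form a vector $\lambda^\nu=\mathsf LJ^\nu$, where $\mathsf L$ is $\KK$-linear.

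\item (Linear Test) Alice sends a uniform $r\in\KK^\kappa$, and Bob answers with $u=\sum_\nu r_\nu J^\nu$. Alice checks that $\mathsf Hu=\sum_\nu r_\nu\sigma^\nu$ and $\mathsf Lu=\sum_\nu r_\nu\lambda^\nu$.

\item (Opening) Alice announces a uniformly random set of $\Delta$ columns. For each cell $e$ in these columns, Bob sends $J_e$ and the bits $x_{e,z}$ with $z\ne J_e$. Alice checks these bits, and checks that $u=\sum_\nu r_\nu J^\nu$ holds in these columns.

\item (Choices) Let $\nu_0$ be the first band with $r_{\nu_0}\ne0$, or $\nu_0=1$ if $r=0$. The parties discard this band and all buckets with an opened column. The first $(\kappa^2-\kappa)(q-\Delta)$ remaining tiles are \emph{used}, each for $K$ transfers. For a used tile $T$, let $A_T,B_T,C_T\in\bits^K$ be the corresponding parts of the inputs. Bob sends $\delta_T=J_T+\Enc(C_T)$ for all used tiles, and Alice checks that $\Syn(\delta_T)=\lambda_T$.

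\item (Transfer) For every cell $e$ of a used tile, Alice computes
\[
s_e=\sum_z x_{e,z}\in\bits,\qquad b_e=\sum_z x_{e,z}(z+\delta_e)\in\bits^w .
\]
For each used tile she picks a uniform solution $a_T$ of $Ma_T=A_T$. She sends $f_T=a_T+s_T$ and $v_T=B_T+\Dec(b_T)$.

\item (Output) Bob computes $b'_e=\sum_z x_{e,z}(z+J_e)$, in which the erased bit has coefficient zero. For each used tile he outputs
\[
v_T+\Dec\big(b'_T+f_T\star\Enc(C_T)\big).
\]
\end{enumerate}
}
\end{protocol}

\begin{theorem}\label{th:prot}
Protocol~\ref{prot} realizes $\frac KN\mu n\,(1-O(1/\kappa))$ bit OTs with error at most $n^{1-d/2}(\log n)^{O(1)}$.
\end{theorem}

The number of transfers is $K(\kappa^2-\kappa)(q-\Delta)$, which is as claimed. We verify the three conditions of Definition~\ref{def:sec}.

\paragraph{Correctness}
By the Chernoff bound, Bob aborts in Step 1 with negligible probability. Otherwise he has at least $\kappa^2m$ erased positions and at least $(2^w-1)\kappa^2m$ received ones. So $\psi$ exists, and all of Alice's checks succeed. We have $b_e+b'_e=s_e(\delta_e+J_e)$, and thus $b_T+b'_T=s_T\star\Enc(C_T)$. By~\eqref{eq:dec}, for arbitrary $f_T$ and $v_T$,
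\begin{equation}\label{eq:out}
v_T+\Dec\big(b'_T+f_T\star\Enc(C_T)\big)=v_T+\Dec(b_T)+\big(M(f_T+s_T)\big)\wedge C_T .
\end{equation}
When Alice is honest, the right side is $B_T+A_T\wedge C_T$.

\paragraph{Security for Bob}
We first show that Alice's view does not depend on $C$. Fix her randomness, which fixes $x$. The abort in Step 1 does not depend on $C$. If there is no abort, condition on $\psi$ and on the reported outputs. Each array $J$ then corresponds to exactly one set $\cE$, and these sets all have the same size. Both the probability of $\cE$ and the number of assignments available to Bob depend only on $|\cE|$. Hence $J$ is uniform.

Fix a transcript and two inputs $C,C'$. If the transcript ends before Step 6, its probability does not involve the input. Otherwise we build an array $D$. In the bands $\nu\ne\nu_0$, put $D_T=\Enc(C_T+C'_T)$ on the used tiles and zero elsewhere. At least $3t$ spare columns are unopened, so we can change $D$ in those columns to obtain $\mathsf HD^\nu=0$. Then put $D^{\nu_0}=r_{\nu_0}^{-1}\sum_{\nu\ne\nu_0}r_\nu D^\nu$, or $D^{\nu_0}=0$ if $r=0$.

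Now $\mathsf HD^\nu=0$ and $\mathsf LD^\nu=0$ for all $\nu$. Also $\sum_\nu r_\nu D^\nu=0$, and $D$ vanishes in the opened columns. So $J$ produces the transcript on input $C$ if and only if $J+D$ produces it on input $C'$. The transcript therefore has the same probability under both inputs.

The simulator plays the channel and an honest Bob with input zero, and aborts if this execution aborts. Otherwise it submits $A'_T=M(f_T+s_T)$ and $B'_T=v_T+\Dec(b_T)$, which it can compute from $x$. By~\eqref{eq:out} the simulation is perfect.

\paragraph{Security for Alice}
We show that after Step 2 Bob is bound to an array that is close to his true erasure pattern. Call a cell \emph{regular} if exactly one of its positions is erased, and call a column regular if all its cells are. Let $J^*_e$ be the erased label if $e$ is regular, and zero otherwise.

\begin{definition}
Bob is \emph{committed} if at most $t$ columns are irregular and there is an array $\hat J$ that differs from $J^*$ in at most $t$ columns and satisfies $\mathsf H\hat J^\nu=\sigma^\nu$ for all $\nu$. A column is then \emph{leaky} if it is irregular or if $\hat J$ and $J^*$ differ in it.
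\end{definition}

The array $\hat J$ is unique, because any $2t$ columns of $\mathsf H$ are independent. There are at most $2t$ leaky columns, and they are determined at the end of Step 2.

\begin{lemma}\label{lem:bind}
Except with negligible probability, if Step 6 is reached then Bob is committed and $\Syn(\hat J_T)=\lambda_T$ for all tiles $T$.
\end{lemma}

\begin{proof}
We may assume $|\cE|\ge pn-\Delta$. If Bob reports bits for more than $\Delta$ erased unassigned positions, he passes Step 2 with probability at most $2^{-\Delta}$. So we may assume that the cells contain at least $\kappa^2m-3\Delta$ erasures in total.

Let $u^*=\sum_\nu r_\nu (J^*)^\nu$. Call a column \emph{exposed} if it has a cell with two or more erasures, or if it is regular and $u$ differs from $u^*$ in it. To open an exposed column successfully, Bob must guess an erased bit on which nothing has depended so far. Suppose that at least $\Delta$ columns are exposed. The expected number of them that are opened is at least $\Delta^2/m\ge\kappa^2$. By the Chernoff bound for sampling without replacement, at least $\kappa$ are opened except with negligible probability. Bob then passes with probability at most $2^{-\kappa}$. So we may assume that fewer than $\Delta$ columns are exposed.

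Then at most $\kappa^2\Delta$ cells have more than one erasure. By the count of erasures, at most $3\Delta+2^w\kappa^2\Delta$ cells have none. Hence at most $4\Delta+2^w\kappa^2\Delta\le t$ columns are irregular or exposed. In particular, $u-u^*$ has weight at most $t$.

Let $\mathsf G=(\mathsf H,\mathsf L)$ and define
\[
\Phi(r)=\sum_\nu r_\nu\big((\sigma^\nu,\lambda^\nu)-\mathsf G(J^*)^\nu\big).
\]
This linear map is fixed before $r$ is drawn, and the test of Step 4 says that $\Phi(r)=\mathsf G(u-u^*)$. We apply Lemma~\ref{lem:prox} of the Appendix. Except with the negligible probability $(2t+1)/(2^\kappa-1)$, there is one set of at most $t$ columns such that every value of $\Phi$ is the image under $\mathsf G$ of a word supported in that set. Taking for $r$ the unit vectors, we obtain words $D^\nu$ supported in that set with $\mathsf G((J^*)^\nu+D^\nu)=(\sigma^\nu,\lambda^\nu)$. So $\hat J=J^*+D$ has the required properties.
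\end{proof}

The buckets are drawn after the leaky columns are determined. The probability that Bob is committed and some bucket has $d$ or more leaky columns is therefore at most
\begin{equation}\label{eq:bucket}
q\binom Nd\Big(\frac{2t}{m-3t-\Delta}\Big)^d\le n^{1-d/2}(\log n)^{O(1)} .
\end{equation}

The simulator plays the channel and an honest Alice through Step 6, which does not require her input. If she aborts, the simulation is complete. Otherwise, up to the error in Lemma~\ref{lem:bind} and~\eqref{eq:bucket}, each used tile has fewer than $d$ cells in leaky columns and satisfies $\delta_T+\hat J_T=\Enc(C'_T)$ for a unique $C'_T$. The simulator submits $C'$ and receives $Z'=B+A\wedge C'$. It performs Step 7 with the input $(0,Z')$ in place of $(A,B)$.

It remains to show that the messages of Step 7 depend on $(A,B)$ only through $Z'$. Call the bit $x_{e,\hat J_e}$ \emph{hidden} if $e$ lies in a used tile and its column is not leaky. Hidden bits are erased and are never checked. Changing them alters neither the execution through Step 6 nor the set of hidden bits. So they are uniform given this execution and all the other bits of $x$.

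Under this conditioning, $s_e$ is a fresh uniform bit for each cell outside the leaky columns. On the other cells of a tile, of which there are at most $d-1$, the vector $a_T$ is uniform (Section~\ref{sec:codes}). Hence the $f_T$ are independent and uniform for every input. By~\eqref{eq:out} with $\hat J$ in place of $J$,
\[
v_T=Z'_T+\Dec\big(\hat b_T+f_T\star\Enc(C'_T)\big),\qquad \hat b_e=\sum_zx_{e,z}(z+\hat J_e),
\]
and $\hat b_e$ involves no hidden bit. This proves Theorem~\ref{th:prot}.

\paragraph*{Maximizing the rate}
If $w=\lfloor\log(1/p)\rfloor\ge1$, then $p\le2^{-w}$ and so $\mu=p$. Lemma~\ref{lem:code} with $L=\lceil\log n\rceil$ gives $d=w$ and $K/N=1-O(1/\log n)$. This proves Theorem~\ref{th:low}(a).

For $p>1/8$ we can still use Lemma~\ref{lem:code} with $w=3$, or the $(1,3)$-matrix $(1\ 1\ 1)$. Theorem~\ref{th:prot} then gives
\begin{equation}\label{eq:above}
\Cvan(p)\ge\max\Big\{\frac{1-p}7,\ \frac{\min\{p,1-p\}}3\Big\}.
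\end{equation}

\section{Impossibility Results}\label{sec:converse}

We prove Theorems~\ref{th:low}(b) and~\ref{th:high} by contradiction. Throughout this section we consider a sequence of protocols with $n\to\infty$ and error $\epsilon\to0$, and asymptotic notation refers to this sequence. We can always decrease $k$ by setting unused inputs to zero, so we assume $k\le n$.

Let the inputs $A,B,C$ be independent and uniform. Let $U$ and $V$ be the views of Alice and Bob in an honest execution. Every message and every channel input is computed from the view of one party. So for views $u,v$ with the same transcript, with channel input $x$ in $u$ and channel output $y$ in $v$,
\begin{equation}\label{eq:product}
\Pr[U=u,V=v]=\alpha(u)\,\beta(v)\,\mathbf 1[y\text{ agrees with }x\text{ where not erased}]
\end{equation}
for some functions $\alpha,\beta$. In particular, $U-X-Y-V$ is a Markov chain given $\Pi$.

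A simulated view of Alice is independent of $C$. A simulated view of Bob is independent of $A$, because $B$ masks the answer $B+A\wedge C'$. Besides correctness, we use only the following two consequences.
\begin{enumerate}
\item[(P1)] The pair $(C,U)$ is $2\epsilon$-close to the product of its marginals.
\item[(P2)] For every strategy of Bob, with view $V^*$, the pair $(A,V^*)$ is $2\epsilon$-close to the product of its marginals.
\end{enumerate}
The next lemma collects standard facts (compare~\cite{AC13,WW08}).

\begin{lemma}\label{lem:basic}
\mbox{}
\begin{enumerate}
\item[(i)] $H(C|X,\Pi)\ge k-o(n)$ and $H(A|V)\ge k-o(n)$.
\item[(ii)] Some function of $(X,\Pi)$ equals $(A,B)$ with probability $1-o(1)$.
\item[(iii)] $k-o(n)\le H(X|V)\le pn$.
\item[(iv)] $I(X;Y|\Pi,A,B)\le(1-p)n-k+o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (P1) and (P2).

For (ii), (P1) shows that the law of $C$ given $(X,\Pi)$ is on average $o(1)$-close to uniform. So from $(X,\Pi)$ alone we can sample two views of Bob, each with the conditional law of $V$, whose choice vectors are complementary with probability $1-o(1)$. By the Markov chain, each of them has the correct joint law with $U$. Their outputs thus determine $(A,B)$ with probability $1-o(1)$. We then fix the best sampling randomness.

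In (iii), the lower bound follows from (i) and (ii), and the upper bound from $\Ex|\cE|=pn$.

For (iv), consider the mutual information between the views given the transcript. It starts at zero. A noiseless message does not increase it, and a channel use increases it by at most $I(X_i;Y_i)\le1-p$. So $I(U;V|\Pi)\le(1-p)n$. By (P1), complementing $C$ changes the law of $(A,B,C,\Pi)$ by $o(1)$, and it turns $Z$ into $Z+A$. Hence
\[
H(Z|C,\Pi)\ge H(Z+A|C,\Pi)-o(n)\ge H(A|V)-o(n)\ge k-o(n).
\]
By correctness, $I(A,B;V|\Pi)\ge I(Z;V|C,\Pi)\ge k-o(n)$. The chain rule now gives (iv).
\end{proof}

\subsection{Low Erasure Probability}

Let $p\le1/2$ and $w=\lfloor\log(1/p)\rfloor$. If Theorem~\ref{th:low}(b) fails, there is a sequence of protocols with
\begin{equation}\label{eq:assume}
k=pn-o(n),\qquad \epsilon=o\big(\min\{1,n^{1-w/2}\}\big).
\end{equation}

\begin{definition}
Let $\xi>0$. A set $\cS\subseteq\cE$ with $1\le|\cS|\le w$ is \emph{$\xi$-revealing} for a view $v$ if there is $j\in[k]$ with
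\[
\Big|\Ex\big[(-1)^{A_j+\sum_{i\in\cS}X_i}\,\big|\,V=v\big]\Big|\ge\xi .
\]
We write $\cF_\xi(v)$ for a largest family of pairwise disjoint $\xi$-revealing sets.
\end{definition}

\begin{lemma}\label{lem:reveal}
There is $\xi>0$, depending only on $p$, such that $\Ex|\cF_\xi(V)|=\Omega(n)$ whenever $k=pn-o(n)$ and $\epsilon\to0$.
\end{lemma}

\begin{proof}
Let $\gamma=(w+1-\log(1/p))/4>0$. The proof uses a small constant $\theta>0$ and then determines $\xi$. Both depend only on $p$. Suppose that $\Ex|\cF_\xi(V)|=o(n)$ along a subsequence. We will find a view for which the family can be enlarged.

\emph{Step 1: making the erased bits uniform.} Given $V$, the string $X$ lies in the subcube of dimension $|\cE|$ determined by $Y$. By Lemma~\ref{lem:basic}(iii), $\Ex|\cE|-H(X|V)=o(n)$. Apply Lemma~\ref{lem:marton} for each value of $V$, and then Jensen's inequality. We obtain $\widetilde X$ that is uniform on this subcube given $V$ and satisfies $\Ex\,\wt(X+\widetilde X)\le\beta_n^2n$ for some positive $\beta_n\to0$.

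Let $\cT=\cT(V)\subseteq\cE$ consist of the positions $i$ with $\Pr[X_i\ne\widetilde X_i|V]>\beta_n$, together with all positions in the sets of $\cF_\xi(V)$. Then $\Ex|\cT|=o(n)$.

\emph{Step 2: noise on the erased bits changes few secrets.} Using fresh randomness, let $R$ have independent Bernoulli$(\theta)$ bits on $\cE$ and zeros elsewhere. Let $R'$ have independent uniform bits on $\cT$ and zeros elsewhere. Put $\widetilde X'=\widetilde X+R+R'$. Draw $(X',A',B')$ from the conditional law of $(X,A,B)$ given $(V,\widetilde X)$, evaluated at $(V,\widetilde X')$. Since $\widetilde X'$ is also uniform on the subcube, $(V,\widetilde X',X',A',B')$ has the same law as $(V,\widetilde X,X,A,B)$.

We bound $I(X';C|X,\Pi)$ in two ways. The string $X+X'+R$ has expected weight $o(n)$, and hence entropy $o(n)$. The noise $R$ depends on $(X,V)$ only through $\cE$. Therefore
\begin{align*}
I(X';C|X,\Pi)&\le I(X+X';X,V)\le I(R;\cE)+o(n)\\
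&=n\big(h(p\theta)-p\,h(\theta)\big)+o(n).
\end{align*}
On the other hand, with probability $1-o(1)$ both $B+A\wedge C$ and $B'+A'\wedge C$ equal Bob's output. In that case $C_j=B_j+B'_j$ whenever $A_j\ne A'_j$. By Lemma~\ref{lem:basic}(ii), $(X,X',\Pi)$ determines $(A,B,A',B')$ with probability $1-o(1)$. Hence $H(C|X,X',\Pi)\le k-\Ex\,\wt(A+A')+o(n)$. With Lemma~\ref{lem:basic}(i) we obtain
\begin{equation}\label{eq:key}
\Ex\,\wt(A+A')\le n\big(h(p\theta)-p\,h(\theta)\big)+o(n).
\end{equation}

We have $h(p\theta)-p\,h(\theta)=p\theta\log(1/p)+O(\theta^2)$ and $k=pn-o(n)$. So for small $\theta$, large $n$ and a uniform index $j\in[k]$,
\[
\Pr[A_j\ne A'_j]\le\theta(w+1-2\gamma).
\]
By Markov's inequality, with probability at least $\gamma/(w+1)$ the pair $(j,v)$ satisfies
\begin{equation}\label{eq:pair}
\Pr[A_j\ne A'_j\,|\,V=v]\le\theta(w+1-\gamma).
\end{equation}
By (P2), with probability $1-o(1)$ it satisfies $|\Ex[(-1)^{A_j}|V=v]|<\xi$. Fix a pair $(j,v)$ with both properties.

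\emph{Step 3: finding a revealing set.} Identify the subcube with $\bits^{\cE}$ and let
\[
f(x)=\Ex[(-1)^{A_j}\,|\,V=v,\widetilde X=x]\in[-1,1].
\]
Given $V=v$, the expectation of $(-1)^{A_j+A'_j}$ equals that of $f(\widetilde X)f(\widetilde X')$. So~\eqref{eq:pair} reads
\begin{equation}\label{eq:stab}
\sum_{\cS\subseteq\cE\setminus\cT}(1-2\theta)^{|\cS|}\hat f(\cS)^2\ge1-2\theta(w+1-\gamma).
\end{equation}
Let $W$ be the sum of $\hat f(\cS)^2$ over the sets $\cS\subseteq\cE\setminus\cT$ with $|\cS|\le w$. Since $\|f\|\le1$, inequality~\eqref{eq:stab} implies
\[
(1-W)\big(1-(1-2\theta)^{w+1}\big)\le2\theta(w+1-\gamma).
\]
For small $\theta$ this gives $W\ge\gamma'$, where $\gamma'=\gamma/(2w+2)$.

Let $g$ be the sign of $f$, with $g=1$ where $f=0$, and let $D=\lceil1/\theta\rceil$. By~\eqref{eq:stab},
\[
\|f-g\|^2\le1-\|f\|^2=O(\theta),\qquad \sum_{|\cS|>D}\hat f(\cS)^2=O(\theta),
\]
where the second bound uses $(1-2\theta)^D\le e^{-2}$. So $\sum_{|\cS|>D}\hat g(\cS)^2=O(\theta)\le D^{-2/3}$ for small $\theta$. Lemma~\ref{lem:bourgain}, with parameter $\gamma'/8$, gives a set $\mathcal I$ of at most $\ell=\ell(\gamma'/8,D)$ positions such that
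\[
\sum_{\cS\not\subseteq\mathcal I}\hat f(\cS)^2\le2\cdot\frac{\gamma'}8+2\|f-g\|^2\le\frac{\gamma'}2 ,
\]
again for small $\theta$. All the requirements on $\theta$ depend only on $p$. We fix such a $\theta$ and define $\xi$ by $4\xi^2=\gamma'2^{-\ell-1}$.

Since $W\ge\gamma'$, some $\cS\subseteq\mathcal I\setminus\cT$ with $|\cS|\le w$ has $|\hat f(\cS)|\ge2\xi$. This set is nonempty, because $|\hat f(\emptyset)|<\xi$. As $\cS$ avoids $\cT$, we have $\Pr[X_\cS\ne\widetilde X_\cS|V=v]\le w\beta_n$. So $\cS$ is $\xi$-revealing for large $n$. It is disjoint from all sets of $\cF_\xi(v)$, which is a contradiction.
\end{proof}

\paragraph{The attack}
Bob runs the honest program, but he replaces each received bit by an erasure with probability $n^{-1/2}$ and keeps the bit for himself. Now let $V$ and $\cE$ be the view and the erasure set of this program. It sees a BEC with erasure probability $p'=p+(1-p)n^{-1/2}$. The law of $(U,V)$ is therefore the honest law multiplied by
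\[
\rho=\Big(\frac{p'}p\Big)^{|\cE|}\Big(\frac{1-p'}{1-p}\Big)^{n-|\cE|}=\exp\Big(\frac{|\cE|-pn}{p\sqrt n}+O(1)\Big).
\]
Given $(U,V)$, Bob has kept the bit at each position of $\cE$ independently with probability $\tau=(p'-p)/p'=\Theta(n^{-1/2})$. Since $\rho$ depends only on $V$, the law of $U$ given $V$ and the set of kept positions is the honest law of $U$ given $V$.

By Lemma~\ref{lem:reveal} there is a constant $\delta>0$ such that, in an honest execution, $|\cF_\xi(V)|\ge\delta n$ with probability at least $\delta$. By Chebyshev's inequality, $|\cE|<pn-\sqrt{n/\delta}$ with probability at most $\delta/4$. Outside this event $\rho=\Omega(1)$. So $|\cF_\xi(V)|\ge\delta n$ holds with probability $\Omega(1)$ in the attack too. The sets of the family are disjoint. Hence Bob has kept all the bits of at least one of them with probability at least
\[
\Omega(1)\cdot\big(1-(1-\tau^w)^{\delta n}\big)=\Omega\big(\min\{1,n^{1-w/2}\}\big).
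\]

In that case he takes the first such set, names the corresponding index $j$, and guesses $A_j$ from the parity of the kept bits in the set. He is right with conditional probability at least $(1+\xi)/2$. Otherwise he guesses $A_1$ at random. By (P2) his overall success probability is at most $1/2+2\epsilon$. Thus $\epsilon=\Omega(\min\{1,n^{1-w/2}\})$, contradicting~\eqref{eq:assume}. This proves Theorem~\ref{th:low}(b).

\subsection{High Erasure Probability}

If Theorem~\ref{th:high} fails, there is a sequence of protocols with $k=(1-p)n-o(n)$ and $\epsilon\to0$. We will construct a second view of Bob which, together with the first, reveals half of $A$. We will then show that it carries almost no new information about $X$.

\paragraph*{One false erasure}
Let Bob run the honest program with an erasure at a fixed position $i$. This produces an honest execution conditioned on $i\in\cE$. With probability $1-p$, independently of this execution, he also holds $X_i$. By (P2), conditioned on $i\in\cE$, the triple $(A,V,X_i)$ is $O(\epsilon)$-close to one in which $A$ is uniform and independent of $(V,X_i)$. When $i\notin\cE$, the bit $X_i$ is part of $V$. So (P2) for the honest Bob shows that the same closeness holds without conditioning.

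Let $X_i^\circ$ be a fresh sample from the law of $X_i$ given $V$. By correctness, $(V,A)$ determines $B$ with probability $1-o(1)$. It follows that, uniformly in $i$,
\begin{equation}\label{eq:fresh}
(A,B,V,X_i)\text{ and }(A,B,V,X_i^\circ)\text{ are $o(1)$-close.}
\end{equation}

\paragraph*{A second view}
By Lemma~\ref{lem:basic}(iv), $\iota:=I(X;Y|\Pi,A,B)=o(n)$. We use a wringing argument in the style of~\cite{Ahlswede82}. Reveal $s=\lceil\sqrt{n(\iota+1)}\rceil$ independently chosen uniform coordinates of $Y$, one at a time. By the chain rule, at some step the expected information about $X$ in the next coordinate, given $\Pi,A,B$ and the earlier coordinates, is at most $\iota/s=o(1)$. So there is a fixed set $\mathcal P$ of $o(n)$ positions such that, with $\Pi'=(\Pi,Y_{\mathcal P})$ and $\Gamma=(\Pi',A,B)$,
\begin{equation}\label{eq:wring}
\sum_iI(X_i;Y_i|\Gamma)=o(n).
\end{equation}

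Let $V'$ be a fresh sample from the law of $V$ given $(X,\Pi')$. Denote its choice vector, channel output and erasure set by $C'$, $Y'$ and $\cE'$. By the Markov chain, $(U,\Pi',V')$ has the same law as $(U,\Pi',V)$.

Lemma~\ref{lem:basic}(i) gives $H(C+C')\ge H(C'|X,\Pi')\ge k-o(n)$. Since $H(C+C')\le k\,h(\Ex\,\wt(C+C')/k)$, we get $\Ex\,\wt(C+C')\ge k/2-o(n)$. With probability $1-o(1)$, the outputs of the two views determine $A_j$ for all $j$ with $C_j\ne C'_j$. Thus $H(A|V,V')\le k/2+o(n)$, while $H(A|V)\ge k-o(n)$. Given $V$, the variables $A-X-Y'-V'$ form a Markov chain. Therefore
\begin{equation}\label{eq:large}
I(X;Y'|V)\ge I(A;V'|V)\ge k/2-o(n).
\end{equation}

\paragraph*{The bits of the second view are predictable}
Define
\[
e_i(\Gamma)=\min_b\Pr[X_i\ne b\,|\,\Gamma],\qquad e_i(V)=\min_b\Pr[X_i\ne b\,|\,V].
\]
The output $Y_i$ is never the bit $1+X_i$. A fresh sample of $Y_i$ given $\Gamma$ equals that bit with probability at least $\Ex[\mathbf 1[i\notin\cE]\,e_i(\Gamma)]$. Moreover, $(\Gamma,\cE')$ has the same law as $(\Gamma,\cE)$. So~\eqref{eq:wring} and Pinsker's inequality give
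\begin{equation}\label{eq:pred}
\sum_i\Ex\big[\mathbf 1[i\notin\cE']\,e_i(\Gamma)\big]=o(n).
\end{equation}
Fix $\delta>0$ and let $F_i$ be the event $e_i(\Gamma)\le\delta$. By~\eqref{eq:pred}, the expected number of $i\notin\cE'$ for which $F_i$ fails is $o(n)$. The probability that $F_i$ holds and the best guess of $X_i$ from $\Gamma$ is wrong is at most $\delta$. By~\eqref{eq:fresh} we may replace $X_i$ by $X_i^\circ$ in this event at a cost of $o(1)$. Given $(V,\Gamma)$, any guess of $X_i^\circ$ is wrong with probability at least $e_i(V)$. Hence $\Ex[\mathbf 1[F_i]\,e_i(V)]\le\delta+o(1)$. Since $\delta$ is arbitrary, there is a positive $\beta_n\to0$ with
\[
\sum_i\Ex\big[\mathbf 1[i\notin\cE']\,e_i(V)\big]\le\beta_n^2n .
\]
Let $\mathcal D=\{i:e_i(V)\le\beta_n\}$ and $\mathcal N=[n]\setminus(\cE'\cup\mathcal D)$. Then $H(X_{\mathcal D}|V)\le n\,h(\beta_n)=o(n)$ and $\Ex|\mathcal N|\le\beta_nn$.

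\paragraph*{The second view carries little information}
The set $\cE'$ could itself carry information about $X$, so predictability of the bits is not enough. We use~\eqref{eq:product} to control this. For a fixed value of $\Pi'$, the law of $Y$ given $X=x$ has the form
\[
Q(y|x)=\varphi(y)\,\mathbf 1[y\text{ agrees with }x]\,/\,\Xi(x),
\]
where $\Xi(x)$ is a normalizing factor. Let $\zeta=\lfloor-\log Q(Y|X)\rfloor$. This is a nonnegative integer with mean at most $H(Y|X)\le n$, so $H(\zeta)=O(\log n)$. Consequently $\Theta=(X_{\mathcal D},\mathcal N,X_{\mathcal N},\zeta)$ satisfies $H(\Theta|V)=o(n)$.

Fix a value $(v,x,y')$ of $(V,X,Y')$ with positive probability, and let $\vartheta$ be the resulting value of $\Theta$. Consider any value $\bar x$ of $X$ that can occur together with $V=v$ and $\Theta=\vartheta$. It equals $x$ on $\mathcal D\cup\mathcal N$, so it agrees with $y'$. It gives the same value of $\zeta$, so $\Xi(\bar x)\le2\,\Xi(x)$. Hence $Q(y'|\bar x)\ge Q(y'|x)/2$. Summing over these $\bar x$,
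\begin{align*}
\Pr[Y'=y'|V=v]&\ge\sum_{\bar x}\Pr[X=\bar x|V=v]\,Q(y'|\bar x)\\
&\ge\tfrac12\,Q(y'|x)\Pr[\Theta=\vartheta|V=v].
\end{align*}
The law of $Y'$ given $(X,V)$ is $Q(\cdot|X)$. Taking logarithms and expectations gives $I(X;Y'|V)\le H(\Theta|V)+1=o(n)$. This contradicts~\eqref{eq:large} and proves Theorem~\ref{th:high}.

\section{Conclusions}

Over the BEC, security against malicious adversaries costs no rate for a single string OT. For independent bit OTs, it costs no rate exactly when $p\le1/8$ and an inverse polynomial error is accepted. In that range we determined both the capacity and the optimal exponent of the error.

The value of $\Cvan(p)$ for $p>1/8$ remains open, with~\eqref{eq:above} as a lower bound. So does the value of $\Cneg(p)$ for every $0<p<1$. Our proofs show that these capacities lie below the passive one, but we have not made the gaps explicit. It would also be interesting to know whether a similar threshold exists for generalized erasure channels whose unerased symbols are noisy.

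\appendix

\section{Random Linear Combinations}

The following lemma is a syndrome form of the proximity test for interleaved codes~\cite{AHIV17}. We include a proof for completeness. As before, the support and the weight of a word in $(\KK^w)^m$ refer to its nonzero columns.

\begin{lemma}\label{lem:prox}
Let $\mathsf G$ be a $\KK$-linear map on $(\KK^w)^m$ whose kernel contains no nonzero word of weight at most $3t$. Let $\Phi$ be a linear map from $\KK^\kappa$ to the codomain of $\mathsf G$. Call $r\in\KK^\kappa$ \emph{good} if $\Phi(r)=\mathsf Ge_r$ for some word $e_r$ of weight at most $t$. Suppose that the fraction of good $r$ exceeds $(2t+1)/(|\KK|-1)$. Then there is a set $\cT$ of at most $t$ columns such that every value of $\Phi$ equals $\mathsf Ge$ for some $e$ supported in $\cT$.
\end{lemma}

\begin{proof}
For good $r$ the word $e_r$ is unique. Choose a good $r_0$ for which $e_{r_0}$ has the largest weight, and let $\cT$ be its support. Call a good $r$ \emph{stray} if $e_r$ is not supported in $\cT$.

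Let $r_1$ be stray, and consider the points $r_0+\alpha(r_1-r_0)$ for $\alpha\in\KK$. The image of such a point under $\Phi$ is $\mathsf Ge(\alpha)$, where $e(\alpha)=e_{r_0}+\alpha(e_{r_1}-e_{r_0})$. The union $\cT'$ of the supports of $e_{r_0}$ and $e_{r_1}$ satisfies $|\cT|<|\cT'|\le2t$. If the point is good, then its word is $e(\alpha)$, since the difference has weight at most $3t$ and lies in the kernel of $\mathsf G$. By the choice of $r_0$, the word $e(\alpha)$ must then vanish in some column of $\cT'$. Each column of $\cT'$ vanishes for at most one $\alpha$. So this line contains at most $2t$ good points.

The lines through $r_0$ partition the other points of $\KK^\kappa$ into sets of size $|\KK|-1$. The fraction of stray points is therefore at most $2t/(|\KK|-1)$. The good points that are not stray form the subspace of all $r$ such that $\Phi(r)=\mathsf Ge$ for some $e$ supported in $\cT$. This subspace contains more than a fraction $1/|\KK|$ of all points, so it is the whole space.
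\end{proof}

\end{document}
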